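# Intrinsic Grassmann Averages and Principal Subspaces: A Short Proof by Counting Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

The span of $K$ independent observations from a zero-mean Gaussian distribution is a random point on the Grassmann manifold. The main theorem of Chakraborty, Hauberg and Vemuri states that, in expectation, the intrinsic average of such points is the principal $K$-subspace. In this paper, we give a short and complete proof. The number of principal angles below a threshold is the number of positive eigenvalues of a quadratic form, and the principal subspace maximizes every eigenvalue of the matrix that defines this form. The argument uses Sylvester's law of inertia, Weyl's inequalities and rotation invariance. It treats the exact geodesic distance, needs no restriction to a small geodesic ball, and identifies all the minimizers, even when the covariance is singular or has repeated eigenvalues.

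# 1 Introduction

Principal component analysis (PCA) selects the subspace that captures the most variance. Hauberg et al. [1] showed that, for Gaussian data, the leading component is also an extrinsic average of the lines spanned by the observations. Chakraborty, Hauberg and Vemuri [2] proposed a version for $K$ components. They split the data into blocks of $K$ observations and take the Fréchet mean of the spans of the blocks, which they call the *intrinsic Grassmann average* (IGA). Their main result [2, Theorem 3] is that the expected IGA of zero-mean Gaussian data is the principal $K$-subspace.

In this paper, we prove this result by counting the principal angles below a threshold. The count is governed by a single deterministic matrix, and the theorem reduces to two eigenvalue inequalities for that matrix. No density or moment has to be computed. We then deduce that the IGA of a sample converges almost surely to the principal subspace.

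## 1.1 Related Work

*The argument of Chakraborty et al.* [2] assumes that the block subspaces are close to one another. It replaces minimization of $\sum\theta_j^2$, where the $\theta_j$ are principal angles, by maximization of $\sum\cos^2\theta_j$. It then treats the cosines as Gaussian variables and evaluates the mean of a Gamma distribution. The argument is brief, but it has gaps. The two objectives generally have different optimizers (Sec. 2.2), and the cosines lie in $[0,1]$, so they are not Gaussian. Moreover, for nonsingular covariance and $K<D$ the block subspaces have full support, so the closeness assumption almost surely fails in large samples. We know of no earlier complete proof for general $K$, and we use no result from [2].

*Gaussian subspaces* follow the matrix angular central Gaussian law of Chikuse [3]. Wang and Townsend [4] use hypergeometric functions of matrix argument to find the distribution of the largest angle between such a subspace and the principal subspace. They also give stochastic monotonicity results for that angle. Our problem involves all the angles, and a comparison with every competing subspace.

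*Fréchet means on the Grassmannian* are studied by Eftekhari et al. [5], who show that the mean lies near the true subspace in a model with partial observations. Banerjee et al. [6] prove a central limit theorem in which uniqueness of the population mean is a hypothesis.

*Comparison of quadratic forms* is the classical source of our method. Rewriting the distribution of a ratio of quadratic forms through the sign of an indefinite form is standard, see Imhof [7]. Durbin and Watson [8] bounded such distributions by eigenvalue interlacing. Anderson and Das Gupta [9] proved monotonicity of sample roots in the population roots. Counting eigenvalues by inertia is known as spectrum slicing [10]. Our contribution is to combine these devices for the Grassmann average, through Eqs. 4 and 5 below.

*Motivation for the proof:* For $K=1$, a vector $\mathbf x$ makes an angle less than $t$ with a line exactly when $\mathbf x^T(P-\cos^2 t\,I)\mathbf x>0$, where $P$ projects onto the line. This test involves neither normalization nor an arccosine. For larger $K$, the sign is replaced by the number of positive eigenvalues.

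# 2 A Counting Proof for Linear Subspace Learning

In this section, we first recall the distance on the Grassmannian and the matrix facts that we need. We then define the expected IGA and prove the theorem.

## 2.1 The Geometry of Principal Angles

Let $\mathsf{Gr}(K,D)$ be the set of $K$-dimensional subspaces of $\mathbf R^D$, and let $P_{\mathcal M}$ be the orthogonal projector onto $\mathcal M\in\mathsf{Gr}(K,D)$. If $X$ is an orthonormal basis of $\mathcal X\in\mathsf{Gr}(K,D)$, the eigenvalues of $X^TP_{\mathcal M}X$ are $\cos^2\theta_j$, where $0\le\theta_1\le\dots\le\theta_K\le\pi/2$ are the *principal angles* between $\mathcal M$ and $\mathcal X$. Put
$$
\nu_t(\mathcal M,\mathcal X)=\#\{j:\theta_j<t\}.
$$
Since $\theta^2=\int_0^\theta 2t\,dt$, the squared geodesic distance is
$$
d^2(\mathcal M,\mathcal X)=\sum_{j=1}^K\theta_j^2=\int_0^{\pi/2}2t\,\bigl(K-\nu_t(\mathcal M,\mathcal X)\bigr)\,dt. \tag{1}
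$$

For a symmetric matrix $H$, let $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$ be its eigenvalues and $n_+(H)$ the number of positive ones. Write $H\preceq H'$ if $H'-H$ is positive semidefinite. We use the following textbook facts about symmetric matrices [11, Secs. 4.3 and 4.5].

- *Sylvester's law of inertia:* $n_+(R^THR)=n_+(H)$ for invertible $R$.
- *Weyl's inequalities:* if $H\preceq H'$, then $\lambda_i(H)\le\lambda_i(H')$ for all $i$, and hence $n_+(H)\le n_+(H')$. If $\operatorname{rank}(H-H')\le K$, then $\lambda_{K+i}(H)\le\lambda_i(H')$ whenever both are defined.

## 2.2 The Expected Intrinsic Grassmann Average

Let $\mathbf x_1,\mathbf x_2,\dots$ be independent samples from $\mathcal N(\mathbf 0,\Sigma)$ on $\mathbf R^D$, and write $\lambda_i=\lambda_i(\Sigma)$. We assume that $\operatorname{rank}\Sigma\ge K$, which is exactly the condition for $K$ samples to span a $K$-dimensional subspace almost surely. Let $\mathcal X_1,\mathcal X_2,\dots$ be the spans of consecutive blocks of $K$ samples. Each has the law of the column span
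$$
\mathcal X=\mathsf{Col}(\Sigma^{1/2}Z),
$$
where $Z$ is a $D\times K$ matrix of independent standard Gaussians.

**Definition 1** (IGA and expected IGA). *An IGA of $n$ blocks is a minimizer over $\mathsf{Gr}(K,D)$ of $F_n$, and an expected IGA is a minimizer of $F$, where*
$$
F_n(\mathcal M)=\frac1n\sum_{i=1}^n d^2(\mathcal M,\mathcal X_i),\qquad
F(\mathcal M)=\mathbb E\,F_n(\mathcal M)=\mathbb E\,d^2(\mathcal M,\mathcal X). \tag{2}
$$

**Definition 2** (Principal subspace). *A principal $K$-subspace is the span of $K$ orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_K$.*

These subspaces are exactly the maximizers of the captured variance. Indeed, in an orthonormal eigenbasis $\{\mathbf v_i\}$ of $\Sigma$,
$$
\operatorname{tr}(\Sigma P_{\mathcal M})=\sum_{i=1}^D\lambda_ip_i,\qquad p_i=\|P_{\mathcal M}\mathbf v_i\|^2\in[0,1],\qquad\sum_{i=1}^Dp_i=K. \tag{3}
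$$
This is maximal precisely when $p_i=1$ for $\lambda_i>\lambda_K$ and $p_i=0$ for $\lambda_i<\lambda_K$.

Theorem 3 of [2] concerns the expected IGA. Its displayed statement omits the expectation, but the text that introduces it, its proof and the conclusions of [2] all include it.

The expectation cannot be dropped. Take $K=1$ and three unit vectors in $\mathbf R^2$ at angles $0,0,\pi/4$. Their IGA is the line at angle $\pi/12$. Their principal line, which also maximizes the sum of squared cosines, is at angle $\frac12\arctan\frac12\ne\pi/12$. Both optimizers are unique, so they remain different for all nearby data, an event of positive probability when $\Sigma$ is nonsingular. The correct statement for samples is given in Sec. 3.

## 2.3 Principal Subspaces as Expected Averages

**Theorem 1.** *(The expected IGA is the principal subspace) Let $\operatorname{rank}\Sigma\ge K$. The minimizers of $F$ are exactly the principal $K$-subspaces of $\Sigma$. In particular, if $\lambda_K>\lambda_{K+1}$, the expected IGA is unique and is spanned by the first $K$ principal vectors.*

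*Proof.* Let $\mathcal V$ be a principal $K$-subspace and let $\mathcal M\in\mathsf{Gr}(K,D)$ be arbitrary. Fix $t\in(0,\pi/2)$ and set
$$
c=\cos^2t,\qquad Q_{\mathcal M}=\Sigma^{1/2}(P_{\mathcal M}-cI)\Sigma^{1/2}.
$$

*Counting the angles.* Write $\Sigma^{1/2}Z=XR$, where $X$ has orthonormal columns and $R$ is almost surely invertible. Then $Z^TQ_{\mathcal M}Z=R^T(X^TP_{\mathcal M}X-cI)R$. The middle factor has eigenvalues $\cos^2\theta_j-\cos^2t$, so Sylvester's law gives
$$
\nu_t(\mathcal M,\mathcal X)=n_+(Z^TQ_{\mathcal M}Z). \tag{4}
$$

*Comparing the eigenvalues.* In decreasing order, the eigenvalues of $Q_{\mathcal V}$ are
$$
(1-c)\lambda_1,\ \dots,\ (1-c)\lambda_K,\ -c\lambda_D,\ \dots,\ -c\lambda_{K+1}.
$$
Now $Q_{\mathcal M}\preceq(1-c)\Sigma$, and $Q_{\mathcal M}$ differs from $-c\Sigma$ by a matrix of rank at most $K$. Weyl's inequalities therefore give
$$
\begin{aligned}
\lambda_i(Q_{\mathcal M})&\le(1-c)\lambda_i=\lambda_i(Q_{\mathcal V}), &&1\le i\le K,\\
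\lambda_{K+i}(Q_{\mathcal M})&\le-c\lambda_{D+1-i}=\lambda_{K+i}(Q_{\mathcal V}), &&1\le i\le D-K.
\end{aligned} \tag{5}
$$
Thus $A_t\preceq B_t$, where $A_t$ and $B_t$ are the diagonal matrices of ordered eigenvalues of $Q_{\mathcal M}$ and $Q_{\mathcal V}$.

*Averaging.* For every orthogonal matrix $O$, the matrix $OZ$ has the law of $Z$. We may therefore diagonalize $Q_{\mathcal M}$ in Eq. 4 without changing the law of the count, and likewise $Q_{\mathcal V}$. By Eq. 1 and Fubini's theorem,
$$
F(\mathcal M)-F(\mathcal V)=\int_0^{\pi/2}2t\;\mathbb E\bigl[n_+(Z^TB_tZ)-n_+(Z^TA_tZ)\bigr]\,dt. \tag{6}
$$
The bracket is nonnegative for every $Z$, because $Z^TA_tZ\preceq Z^TB_tZ$. Hence every principal subspace minimizes $F$.

*Excluding other minimizers.* If $\operatorname{rank}\Sigma=K$, then $\mathcal X=\mathcal V$ almost surely, and $\mathcal V$ is the only minimizer. So let $\operatorname{rank}\Sigma>K$ and suppose that $\mathcal M$ is not principal. Fix $t$ and drop it from the notation. The first $K$ diagonal entries of $B$ are positive and the last is negative. Also $B-A$ is diagonal and nonnegative, and by Eq. 3,
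$$
\operatorname{tr}(B-A)=\operatorname{tr}(\Sigma P_{\mathcal V})-\operatorname{tr}(\Sigma P_{\mathcal M})>0 .
$$

By enlarging, if necessary, the first or the last coordinate of $(1,\dots,1)^T$, we obtain a vector $\mathbf z$ with $\mathbf z^TB\mathbf z=0$ and no zero coordinate. Then $\mathbf z^TA\mathbf z<0$. After a slight increase of its first coordinate,
$$
\mathbf z^TA\mathbf z<0<\mathbf z^TB\mathbf z .
$$
In the span of the first $K$ coordinate vectors, choose $K-1$ linearly independent vectors orthogonal to $B\mathbf z$, and let them be the columns of $W$. At $Z=[\mathbf z,\,W]$, the matrix $Z^TBZ=\operatorname{diag}(\mathbf z^TB\mathbf z,\,W^TBW)$ is positive definite, while $Z^TAZ$ has a negative diagonal entry.

Both properties persist on a neighborhood of this $Z$. That neighborhood has positive Gaussian probability, and on it the bracket in Eq. 6 is at least $1$. The integrand is thus positive for every $t\in(0,\pi/2)$, and $F(\mathcal M)>F(\mathcal V)$. ∎

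The same proof gives three further statements.

1. Each principal angle is stochastically smallest at the principal subspace. Since $\theta_j<t$ means $\nu_t\ge j$, we have $\mathbb P(\theta_j(\mathcal M,\mathcal X)<t)\le\mathbb P(\theta_j(\mathcal V,\mathcal X)<t)$ for all $j$ and all $t\in(0,\pi/2)$.

2. Theorem 1 holds with $d^2$ replaced by $\sum_j\rho(\theta_j)$, for any continuous and strictly increasing $\rho$ on $[0,\pi/2]$. One replaces $2t\,dt$ by $d\rho(t)$ in Eq. 6. The choice $\rho=\sin^2$ covers the expectation of the squared-cosine objective in [2].

3. Multiplying the observations by nonzero scalars does not change their span. Theorem 1 therefore holds for centered elliptical distributions with scatter matrix $\Sigma$ and no atom at the origin, with no moment assumption.

# 3 A Large-Sample Extension

In this section, we pass from $F$ to the sample objective $F_n$ by the standard consistency argument for Fréchet means (cf. [12]). We also recover the individual principal vectors, which [2] describes as the columns of a basis of the IGA. A subspace has no preferred basis, so the basis must be specified. Let $K<D$ and $\widehat\Sigma_n=\frac1{nK}\sum_{i=1}^{nK}\mathbf x_i\mathbf x_i^T$.

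**Corollary 1.** *(Sample IGA and sample PCA) Let $\lambda_K>\lambda_{K+1}$, and let $\mathcal V$ be the principal $K$-subspace of $\Sigma$. Let $\mathcal M_n$ be any IGA of the first $n$ blocks, and $\mathcal V_n$ any principal $K$-subspace of $\widehat\Sigma_n$. Almost surely, both $\mathcal M_n$ and $\mathcal V_n$ converge to $\mathcal V$.*

*Suppose also that $\lambda_1>\dots>\lambda_K$. Choose an orthonormal basis $M_n$ of $\mathcal M_n$ for which $M_n^T\widehat\Sigma_nM_n$ is diagonal with nonincreasing entries. Almost surely, the $j^{th}$ column of $M_n$ converges up to sign to the $j^{th}$ principal vector, for $j=1,\dots,K$.*

*Proof.* The Grassmannian is compact, with diameter at most $\pi\sqrt K/2$. Hence $F$ and all the $F_n$ are Lipschitz with constant $\pi\sqrt K$. By the strong law of large numbers, almost surely $F_n\to F$ on a countable dense set, and therefore uniformly. Every limit point of $(\mathcal M_n)$ then minimizes $F$, and so equals $\mathcal V$ by Theorem 1. Thus $\mathcal M_n\to\mathcal V$.

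Similarly, $\widehat\Sigma_n\to\Sigma$ almost surely, so $\operatorname{tr}(\widehat\Sigma_nP_{\mathcal M})\to\operatorname{tr}(\Sigma P_{\mathcal M})$ uniformly in $\mathcal M$. Eq. 3 then gives $\mathcal V_n\to\mathcal V$.

Finally, the columns of $M_n$ are $K$ leading eigenvectors of $P_{\mathcal M_n}\widehat\Sigma_nP_{\mathcal M_n}$, which converges to $P_{\mathcal V}\Sigma P_{\mathcal V}$. Every limit point of the $j^{th}$ column is therefore a unit eigenvector of $P_{\mathcal V}\Sigma P_{\mathcal V}$ for its simple eigenvalue $\lambda_j$, and so equals $\pm\mathbf v_j$. ∎

# 4 Conclusions

We proved that the expected intrinsic Grassmann averages of zero-mean Gaussian data are exactly the principal subspaces. Sylvester's law turns principal angles into a count of positive eigenvalues, and Weyl's inequalities show that the principal subspace makes this count stochastically largest at every threshold. The only assumption on the covariance is the rank condition needed to define the average. Our results concern the global minimizers of the averaging objective. The recursive algorithm, the kernel extension and the Fréchet median in [2] are separate claims, which we have not addressed.

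# References

[1] S. Hauberg, A. Feragen and M. J. Black. Grassmann averages for scalable robust PCA. *CVPR*, 2014.

[2] R. Chakraborty, S. Hauberg and B. C. Vemuri. Intrinsic Grassmann averages for online linear, robust and nonlinear subspace learning. arXiv:1702.01005. Our numbering and comments refer to the arXiv text.

[3] Y. Chikuse. The matrix angular central Gaussian distribution. *J. Multivariate Anal.* 33, 1990.

[4] C. Wang and A. Townsend. Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191, 2026.

[5] A. Eftekhari, L. Balzano and M. B. Wakin. What to expect when you are expecting on the Grassmannian. arXiv:1611.07216, 2016.

[6] B. Banerjee, I. Banerjee and S. Das. A central limit theorem for intrinsic Fréchet means on real Grassmannians. arXiv:2610.24159, 2026.

[7] J. P. Imhof. Computing the distribution of quadratic forms in normal variables. *Biometrika* 48, 1961.

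[8] J. Durbin and G. S. Watson. Testing for serial correlation in least squares regression. I. *Biometrika* 37, 1950.

[9] T. W. Anderson and S. Das Gupta. A monotonicity property of the power functions of some tests of the equality of two covariance matrices. *Ann. Math. Statist.* 35, 1964.

[10] B. N. Parlett. *The Symmetric Eigenvalue Problem*. Prentice-Hall, 1980.

[11] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[12] R. Bhattacharya and V. Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds. I. *Ann. Statist.* 31, 2003.
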